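\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fh}{\widehat{\mathcal{F}}_n}
\newcommand{\Th}{\widehat T}
\newcommand{\ph}{\widehat\varphi}
\newcommand{\pd}{\varphi^\dagger}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short proof of corrected convergence rates for some nonparametric instrumental variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Instrumental variable (IV) models with an independent instrument or a quantile restriction define the function of interest by a nonlinear ill-posed equation whose operator must be estimated. The main theorem of Dunker (2015) bounds the mean integrated squared error of a regularized Gau\ss-Newton method for such equations. We show that this theorem is false as printed. The error of the estimated derivative enters with the power $2$ rather than $2+2\mu$, where $\mu$ is the smoothness index, and the stopping rule cannot ignore this error. We prove the corrected theorem under the original assumptions, using a resolvent identity, one induction and Markov's inequality. The same proof gives the original rate, with no additional stopping criterion, whenever the error of the derivative is not dominant.

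\bigskip
\noindent{\sl MSC 2020:} primary 62G08, secondary 62G20, 65J20\\
{\sl Keywords and phrases:} Instrumental variables, estimated operators, Gau\ss-Newton method, source conditions

\section{Introduction}

When a covariate is endogenous, a regression function can often still be identified with the help of instruments. In nonparametric models the identifying restriction takes the form of an operator equation
\begin{equation}\label{eq:op}
\F(\pd)=0 .
\end{equation}
This equation is typically ill-posed, it may be nonlinear, and the data provide only an estimate $\Fh$ of $\F$.

A standard solver is the iteratively regularized Gau\ss-Newton method (IRGNM) of Bakushinskii (1992). Its analysis by a quadratic recursion for the error was developed further by Blaschke et al.\ (1997) and Hohage (1997). Inexact operators and inexact source conditions are treated in Bakushinskii and Kokurin (2004). Bauer et al.\ (2009) bound the expected squared error for a known operator and random data, and Dunker et al.\ (2014) obtain rates in probability for IV models. Theorem 1 of Dunker (2015), the subject of this paper, states a rate for the mean integrated squared error (MISE) with an estimated operator.

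That theorem cannot be proved as printed, because it has a counterexample. We prove a corrected version under the same assumptions, and the counterexample shows that the corrected exponent is the best possible. The proof is self-contained and much shorter than the original one. It rests on two observations. First, the derivative at the current iterate can be compared directly with the true derivative, so no perturbation theory for fractional powers of operators is needed. St\"uck et al.\ (2012) argue in this way for deterministic errors, ordinary Tikhonov steps and $\mu=1/2$; theirs is the closest predecessor of our deterministic argument. Second, one scalar random variable controls the whole run of the iteration. Markov's inequality for this variable replaces the chain of nested events that Dunker (2015) adapts from Bauer et al.\ (2009).

Section \ref{sec:models} fixes the setting and Section \ref{sec:est} defines the estimator. Section \ref{sec:rates} states the rates and compares them with the original theorem. The counterexample is in Section \ref{sec:example}. The proofs are collected in the Appendix.

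\section{Nonparametric instrumental variable models}\label{sec:models}

Let $\X$ and $\Y$ be Hilbert spaces, $\varphi_0\in\X$ an initial guess, and $B_r(\varphi)$ the ball of radius $r$ around $\varphi$. The operator $\F$ and its estimators $\Fh$ map $B_{2R}(\varphi_0)$ to $\Y$, and $\pd$ is the only solution of \eqref{eq:op} in this ball. Norms without subscript are Hilbert space norms or operator norms.

The motivating examples have the form $Y=\pd(X)+U$ with an instrument $Z$. Under full independence of $U$ and $Z$ with $\Ex U=0$, the operator has the two components
\[
\Prob[Y-\varphi(X)\le u]-\Prob[Y-\varphi(X)\le u\mid Z=z]
\quad\text{and}\quad \Ex[Y-\varphi(X)].
\]
In quantile regression at level $\theta$ it is $\big(\Prob[Y\le\varphi(X)\mid Z=z]-\theta\big)f_Z(z)$. Only the abstract equation \eqref{eq:op} is used below.

\section{Estimation}\label{sec:est}

\begin{assumption}\label{a:dif}
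We have $\|\varphi_0-\pd\|<R$, and the operators $\F$ and $\Fh$ have Fr\'echet derivatives throughout $B_{2R}(\varphi_0)$.
\end{assumption}

Fix an integer $m\ge1$ and $q\in(0,1)$, and let $\alpha_j=q^j\alpha_0$ with $\alpha_0>0$. The filter functions of $m$-times iterated Tikhonov regularization are
\[
r_\alpha(\lambda)=\Big(\frac{\alpha}{\alpha+\lambda}\Big)^m,\qquad
g_\alpha(\lambda)=\frac{1-r_\alpha(\lambda)}{\lambda},\qquad g_\alpha(0)=\frac m\alpha .
\]
Starting from $\ph_0=\varphi_0$, and with $\Th_j=\Fh'[\ph_j]$, the IRGNM computes
\begin{equation}\label{eq:irgnm}
\ph_{j+1}=\varphi_0+g_{\alpha_j}(\Th_j^*\Th_j)\Th_j^*\big(\Th_j(\ph_j-\varphi_0)-\Fh(\ph_j)\big).
\end{equation}
This is the spectral form of the method, which is the one analyzed in Dunker (2015). Given a stopping index $J$, the estimator is $\ph_{J^*}$, where $J^*=J$ if $\ph_1,\dots,\ph_J$ all lie in $B_{2R}(\varphi_0)$ and $J^*=0$ otherwise. In either case
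\begin{equation}\label{eq:3R}
\|\ph_{J^*}-\pd\|\le 3R .
\end{equation}
We write $T=\F'[\pd]$ and $\Th=\Fh'[\pd]$, and we measure the noise by
\[
D_n=\|\Fh(\pd)\|,\qquad \delta_n=(\Ex D_n^2)^{1/2},\qquad \Delta_n=\|\Th-T\| .
\]

\section{Convergence rates}\label{sec:rates}

We list the remaining assumptions of the original theorem, state the rates, and then explain what has been changed.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{a:source}
The source condition $\varphi_0-\pd=\Lambda(T^*T)\omega$ holds with sufficiently small $\rho=\|\omega\|$. Here $\Lambda:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, and $\Lambda(\lambda)=\Or(\lambda^\mu)$ as $\lambda\searrow0$ for some $\mu>1/2$.
\end{assumption}

The bound required of $\rho$ is specified in Appendix \ref{app:rates}. It does not depend on $n$.

\begin{assumption}[Parameters]\label{a:par}
We have $m\ge\mu$ and $\alpha_0\ge\|\Th\|^2/(1-q)$. The parameter $\alpha_0$ may be random.
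\end{assumption}

\begin{assumption}[Nonlinearity]\label{a:lip}
There are $L$ and $n_0$ such that for $n\ge n_0$, almost surely,
\[
\|\Fh'[\xi_1]-\Fh'[\xi_2]\|\le L\|\xi_1-\xi_2\|\qquad\text{for all }\xi_1,\xi_2\in B_R(\pd).
\]
\end{assumption}

\begin{assumption}[Concentration]\label{a:conc}
The variables $W=D_n$ and $W=\Delta_n^{1+\mu}$ have finite variance, and with constants $c_1,c_2>0$
\[
\Prob\big\{|W-\Ex W|\ge\sqrt{\tau\Var W}\big\}\le c_1e^{-c_2\tau}\qquad\text{for all $n$ and all }\tau\ge0 .
\]
\end{assumption}

This forces $\Var W>0$, so $\delta_n>0$. The proofs use only $\|\Th-T\|\le\Delta_n$. Hence $\Delta_n$ may also be defined throughout by a stronger norm, such as the Hilbert-Schmidt norm.

\subsection{Rates for an a priori stopping index}

Bias and propagated noise are balanced by the smallest minimizer
\begin{equation}\label{eq:J0}
J_0=\argmin_{j\ge0}\big(\alpha_j^\mu+\alpha_j^{-1/2}\delta_n\big).
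\end{equation}
Dunker (2015) prints $\delta_n^2$ in place of $\delta_n$ here. We regard this as a misprint, since the proof there works with $\Ex D_n+(\Var D_n)^{1/2}$, which is of order $\delta_n$. Our counterexample covers both readings. The original theorem asserts that Assumptions \ref{a:dif}--\ref{a:conc} and $J=J_0$ give
\begin{equation}\label{eq:claim}
\Ex\|\ph_{J^*}-\pd\|^2=\Or\Big((\Ex D_n^2)^{\frac{2\mu}{2\mu+1}}+\Ex\Delta_n^{2+2\mu}\Big).
\end{equation}
Its proof obtains the exponent $2+2\mu$ from the inequality
\begin{equation}\label{eq:extra}
\big\|[\Lambda(T^*T)-\Lambda(\Th^*\Th)]\omega\big\|\le C_d\,\Delta_n^{1+\mu}\qquad\text{almost surely},
\end{equation}
with a constant $C_d$ independent of $n$. This inequality does not follow from the assumptions. The next theorem gives the rate both without it and with it.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a:dif}--\ref{a:conc} hold. Let $s=1$. If \eqref{eq:extra} holds, $s=1+\mu$ is allowed as well. Put $\varepsilon_n=(\Ex\Delta_n^{2s})^{1/2}$, fix any $\nu\in(1/2,\mu]$, and stop at
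\[
J=\min\{J_0,J_1\},\qquad J_1=\min\{j\ge0:\alpha_j^\nu\le\varepsilon_n\}.
\]
Then
\begin{equation}\label{eq:rate}
\Ex\|\ph_{J^*}-\pd\|^2=\Or\Big((\Ex D_n^2)^{\frac{2\mu}{2\mu+1}}+\Ex\Delta_n^{2s}\Big).
\end{equation}
If $\varepsilon_n=\Or\big(\delta_n^{2\nu/(2\mu+1)}\big)$, then \eqref{eq:rate} also holds for $J=J_0$.
\end{theorem}

The last sentence of the theorem, applied with $s=1$, $\nu=\mu$ and with $s=1+\mu$, gives the following.

\begin{corollary}\label{cor}
Under Assumptions \ref{a:dif}--\ref{a:conc}, the assertion \eqref{eq:claim} with $J=J_0$ is true in each of these cases:
\begin{enumerate}
\item $\Ex\Delta_n^2=\Or\big(\delta_n^{4\mu/(2\mu+1)}\big)$.
\item Inequality \eqref{eq:extra} holds and $\Ex\Delta_n^{2+2\mu}=\Or\big(\delta_n^{4\nu/(2\mu+1)}\big)$ for some $\nu\in(1/2,\mu]$.
\end{enumerate}
\end{corollary}

Exponential tails are more than the proof needs. It suffices that, for the single exponent $p=4\mu/(2\nu-1)$, the $L^p$ norms of $D_n$ and $\Delta_n^s$ are at most a constant times their $L^2$ norms.

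\subsection{Comparison to the original theorem and its proof}

The two changes in the statement correspond to two gaps in Dunker (2015). First, \eqref{eq:extra} is deduced from Lemma 3 of that paper, which is attributed there to Egger and is quoted as
\[
\|(A^*A)^\mu-(B^*B)^\mu\|\le c_\mu\|A-B\|\,\big|\|A\|-\|B\|\big|^\mu .
\]
In this form the lemma is false. For $A=\mathrm{diag}(1,0)$ and $B=\mathrm{diag}(0,1)$ it reads $1\le0$.

Second, the proof of Lemma 7 there treats a factor $(1-\underline\Gamma_{noi}^{-1})^{-1}$ as a constant. This factor depends on $n$ and is unbounded when $\delta_n^2=o(\Ex\Delta_n^{2+2\mu})$. The iteration can then run too long, which $J_1$ prevents. Stopping rules that involve the error of the derivative already appear in St\"uck et al.\ (2012, Theorem 2.1) and Dunker et al.\ (2014, Theorem 1).

The original proof splits the error into four parts and imports two operator inequalities. It introduces an auxiliary maximal stopping index, which is controlled in four lemmas, and it sums over nested events whose thresholds vary with the Newton step. The proof below splits the error into two parts, proves the one operator inequality it uses, and has a single event. We do not revisit the adaptive variant of the theorem or the bounds for particular kernel estimators.

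\section{A counterexample}\label{sec:example}

Let $\X=\Y$ be the real space $\ell^2$ with its standard basis $(v_k)_{k\ge1}$. Fix any $\mu>1/2$, $m\ge\mu$, $q\in(0,1)$ and $0<\rho<\min\{1,R\}$. The true problem is linear and injective:
\[
\F=T,\quad Tv_k=v_k/k,\quad \pd=0,\quad \varphi_0=\omega=\rho v_1,\quad\Lambda(\lambda)=\lambda^\mu .
\]
Take $\alpha_0=1/(1-q)$. For $n\ge3$ let $t$ equal $1/n$ or $2/n$ with probability $1/2$ each, and set
\begin{gather*}
u=tv_1+\sqrt{1-t^2}\,v_n,\qquad h(x)=\rho^2t^2\Big(1-\cos\frac{\pi x}{\rho t}\Big),\\
\Fh(\varphi)=T\big(\varphi-\langle\varphi,u\rangle u\big)+h(\langle\varphi,u\rangle)\,v_{n^2}+t^{4\mu+3}v_1 .
\end{gather*}
The first term hides the direction $u$ from the method. The second turns the resulting error into a residual, which is amplified if the iteration goes on too long.

\begin{proposition}\label{prop}
This example satisfies Assumptions \ref{a:dif}--\ref{a:conc}, and $\rho$ can be arbitrarily small. We have $1/n\le\Delta_n\le3/n$, and the right-hand side of \eqref{eq:claim} is $\Or(n^{-2-2\mu})$. However:
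\begin{enumerate}
\item For every stopping index $J$, data driven or not, $\|\ph_{J^*}-\pd\|\ge\rho/n$.
\item For $J=J_0$ and all large $n$, $\|\ph_{J^*}-\pd\|\ge\rho^2$. The same holds if $\delta_n$ is replaced by $\delta_n^2$ in \eqref{eq:J0}.
\end{enumerate}
\end{proposition}

By part 1, no stopping rule achieves \eqref{eq:claim}, and the power $2$ of $\Delta_n$ in Theorem \ref{thm} with $s=1$ cannot be increased. By part 2, the estimator can be inconsistent if $J_1$ is omitted.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bakushinskii, A. B. (1992). The problem of the convergence of the iteratively regularized Gau\ss-Newton method. \emph{Comput. Math. Math. Phys.}, 32:1353--1359.
\item Bakushinskii, A. B. and Kokurin, M. Y. (2004). \emph{Iterative Methods for Approximate Solution of Inverse Problems}. Springer, Dordrecht.
\item Bauer, F., Hohage, T., and Munk, A. (2009). Iteratively regularized Gauss-Newton method for nonlinear inverse problems with random noise. \emph{SIAM J. Numer. Anal.}, 47:1827--1846.
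\item Blaschke, B., Neubauer, A., and Scherzer, O. (1997). On convergence rates for the iteratively regularized Gauss-Newton method. \emph{IMA J. Numer. Anal.}, 17:421--436.
\item Dunker, F. (2015). Adaptive estimation for some nonparametric instrumental variable models. arXiv:1511.03977. Our comments and numbering refer to the arXiv version with this title. A journal version is \emph{Electron. J. Stat.}, 15:6151--6190 (2021).
\item Dunker, F., Florens, J.-P., Hohage, T., Johannes, J., and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{J. Econometrics}, 178:444--455. arXiv:1307.6701.
\item Hohage, T. (1997). Logarithmic convergence rates of the iteratively regularized Gauss-Newton method for an inverse potential and an inverse scattering problem. \emph{Inverse Problems}, 13:1279--1299.
\item Jin, Q. and Tautenhahn, U. (2009). On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. \emph{Numer. Math.}, 111:509--558. arXiv:0810.4185.
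\item St\"uck, R., Burger, M., and Hohage, T. (2012). The iteratively regularized Gau\ss-Newton method with convex constraints and applications in 4Pi microscopy. \emph{Inverse Problems}, 28:015012. arXiv:1106.5812.
\end{list}

\appendix
\section{Appendix}

We write $\|W\|_p=(\Ex|W|^p)^{1/p}$. The symbol $\lesssim$ hides a deterministic constant that is independent of $n$.

\subsection{Moment inequalities}

\begin{lemma}\label{lem:mom}
Under Assumption \ref{a:conc}, for each $p\ge2$ the bound $\|W\|_p\lesssim\|W\|_2$ holds for $W=D_n$, $W=\Delta_n^{1+\mu}$ and $W=\Delta_n$.
\end{lemma}

\begin{proof}
In the first two cases, integrating the tail bound gives $\|W-\Ex W\|_p\lesssim(\Var W)^{1/2}$, and the claim follows. The second case implies $\|\Delta_n\|_p\lesssim\|\Delta_n\|_{2+2\mu}$ for every $p\ge2$. Together with the Cauchy-Schwarz inequality this gives
\[
\Ex\Delta_n^{2+2\mu}\le\|\Delta_n\|_2\|\Delta_n\|_{2+4\mu}^{1+2\mu}\lesssim\|\Delta_n\|_2\|\Delta_n\|_{2+2\mu}^{1+2\mu}.
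\]
Hence $\|\Delta_n\|_{2+2\mu}\lesssim\|\Delta_n\|_2$, which settles the third case.
\end{proof}

\subsection{Error analysis}

Bernoulli's inequality gives $g_\alpha\le m/\alpha$, and clearly $\lambda g_\alpha(\lambda)\le1$. Since $m\ge\mu$, we also have $r_\alpha(\lambda)\le(\alpha/(\alpha+\lambda))^\mu$. Thus, for every bounded linear $A:\X\to\Y$ and all $\lambda\ge0$,
\begin{equation}\label{eq:filter}
\|g_\alpha(A^*A)A^*\|\le\sqrt{m/\alpha},\qquad \lambda^\mu r_\alpha(\lambda)\le\min\{\alpha,\lambda\}^\mu .
\end{equation}
The next estimate is known; see Bakushinskii and Kokurin (2004, Chapter 4) and Jin and Tautenhahn (2009, (2.12)). We include the standard resolvent argument.

\begin{lemma}\label{lem:res}
For bounded linear $A,B:\X\to\Y$ and $\alpha>0$,
\[
\big\|[r_\alpha(A^*A)-r_\alpha(B^*B)](B^*B)^{1/2}\big\|\le2m\|A-B\| .
\]
\end{lemma}

\begin{proof}
Let $P=\alpha(\alpha+A^*A)^{-1}$, $Q=\alpha(\alpha+B^*B)^{-1}$ and $H=(B^*B)^{1/2}$. Then
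\[
\alpha(P-Q)H=P(B^*B-A^*A)QH=P(B-A)^*BQH+PA^*(B-A)QH .
\]
By the spectral theorem, $\|P\|,\|Q\|\le1$, $\|BQH\|=\|HQH\|\le\alpha$ and $\|PA^*\|,\|QH\|\le\sqrt\alpha$. So $\|(P-Q)H\|\le2\|A-B\|$. Since $Q$ commutes with $H$, the lemma follows from
\[
(P^m-Q^m)H=\sum_{k=0}^{m-1}P^k(P-Q)H\,Q^{m-1-k}.\qedhere
\]
\end{proof}

Let $e_j=\ph_j-\pd$. The following lemma concerns one fixed realization of $\Fh$. For $s=1$ it is needed only with $B=T$ and $z=0$.

\begin{lemma}\label{lem:det}
Let $M\ge1$ and $\mu>1/2$. There are $c\in(0,1]$ and $K$, depending only on $M,L,R,m,\mu,q$, with the following property. Suppose that a realization of $\Fh$ satisfies Assumptions \ref{a:dif}, \ref{a:par} and \ref{a:lip}, and that
\[
e_0=(B^*B)^\mu w+z\qquad\text{with }\|B\|\le M,\ \|w\|\le c .
\]
Let $a\in(0,1]$ and $S$ be numbers with
\[
\|z\|+\|\Th-B\|+D_n/\sqrt a\;\le\; S\;\le\; c\sqrt a ,
\]
and let $J=\min\{j\ge0:\alpha_j\le a\}$. Then $J^*=J$ and $\|e_J\|\le K(a^\mu+S)$.
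\end{lemma}

\begin{proof}
Set
\[
C_1=2mM^{2\mu},\quad C_2=2^mC_1(1+L),\quad K=2C_2q^{-\mu},\quad c=\min\Big\{\frac1{K(1+2K)},\frac R{3K}\Big\}.
\]
We compare the errors with $b_j=c\min\{\alpha_j,1\}^\mu+S$. These numbers satisfy
\begin{equation}\label{eq:b}
b_j\le q^{-\mu}b_{j+1},\qquad b_j\le2c,\qquad\text{and}\quad b_j\le2c\sqrt{\alpha_j}\ \text{ for }j<J,
\end{equation}
where the last bound uses $\mu>1/2$ and $\alpha_j>a$. For any bounded linear $A$,
\[
r_\alpha(A^*A)e_0=r_\alpha(A^*A)z+r_\alpha(B^*B)(B^*B)^\mu w+[r_\alpha(A^*A)-r_\alpha(B^*B)](B^*B)^\mu w .
\]
By \eqref{eq:filter} and Lemma \ref{lem:res}, the three terms have norms at most $\|z\|$, $cM^{2\mu}\min\{\alpha,1\}^\mu$ and $2mcM^{2\mu-1}\|A-B\|$. Therefore
\begin{equation}\label{eq:bias}
\|r_{\alpha_j}(A^*A)e_0\|\le C_1\big(b_j+c\|A-\Th\|\big).
\end{equation}

We show by induction that $\|e_j\|\le Kb_j$ for $0\le j\le J$. This bound implies $\|e_j\|\le2Kc<R$, so that $\ph_j\in B_R(\pd)\subset B_{2R}(\varphi_0)$. As $b_J\le a^\mu+S$, it proves the lemma.

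The spectrum of $\Th^*\Th$ lies in $[0,\alpha_0]$, where $r_{\alpha_0}\ge2^{-m}$. So \eqref{eq:bias} with $A=\Th$ gives $\|e_0\|\le2^mC_1b_0\le Kb_0$.

Now let $j<J$ and $\|e_j\|\le Kb_j$. Inserting $\ph_j-\varphi_0=e_j-e_0$ into \eqref{eq:irgnm} yields
\[
e_{j+1}=r_{\alpha_j}(\Th_j^*\Th_j)e_0+g_{\alpha_j}(\Th_j^*\Th_j)\Th_j^*\big(\Th_je_j-\Fh(\ph_j)\big).
\]
Assumption \ref{a:lip} gives $\|\Th_j-\Th\|\le L\|e_j\|$ and, by Taylor's formula, $\|\Th_je_j-\Fh(\ph_j)\|\le D_n+\frac L2\|e_j\|^2$. Moreover $D_n/\sqrt{\alpha_j}\le S\le b_j$. Using \eqref{eq:bias}, \eqref{eq:filter} and then \eqref{eq:b}, we get
\begin{align*}
\|e_{j+1}\|&\le C_1\big(b_j+cL\|e_j\|\big)+\sqrt m\Big(b_j+\frac{L\|e_j\|^2}{2\sqrt{\alpha_j}}\Big)\\
&\le C_2\Big[b_j+\Big(c+\frac{\|e_j\|}{\sqrt{\alpha_j}}\Big)\|e_j\|\Big]\\
&\le C_2\big[1+(c+2Kc)K\big]b_j\le2C_2b_j\le Kb_{j+1}.\qedhere
\end{align*}
\end{proof}

\subsection{Rates for an a priori stopping index}\label{app:rates}

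\begin{proof}[Proof of Theorem \ref{thm}]
Let $n\ge n_0$.

\emph{The stopping index.} From $j$ to $j+1$ the expression in \eqref{eq:J0} changes by $(q^{-1/2}-1)\delta_n\alpha_j^{-1/2}-(1-q^\mu)\alpha_j^\mu$. This is nonnegative exactly when
\begin{equation}\label{eq:a0}
\alpha_j\le a_0:=\Big(\frac{q^{-1/2}-1}{1-q^\mu}\,\delta_n\Big)^{\frac2{2\mu+1}},
\end{equation}
so $J_0$ is the first such $j$. Hence $J=\min\{j\ge0:\alpha_j\le a\}$, where $a=\max\{a_0,\varepsilon_n^{1/\nu}\}$ for the first assertion of the theorem and $a=a_0$ for the second. In both cases $a$ is deterministic and, since $\nu\le\mu$,
\begin{equation}\label{eq:a}
\delta_n/\sqrt a\lesssim a^\mu,\qquad\varepsilon_n\lesssim a^\nu,\qquad
\min\{a,1\}^{2\mu}\lesssim\delta_n^{4\mu/(2\mu+1)}+\varepsilon_n^2 .
\end{equation}
If $a>1$, the last bound and \eqref{eq:3R} already give \eqref{eq:rate}. So let $a\le1$.

\emph{A bound for each realization.} Take $c$ and $K$ from Lemma \ref{lem:det} with $M=\|T\|+1$. The number $C_\Lambda=\sup_{0<\lambda\le M^2}\Lambda(\lambda)\lambda^{-\mu}$ is finite, and the smallness required in Assumption \ref{a:source} is $C_\Lambda\rho\le c$. By the functional calculus, $\|B\|\le M$ then implies $\Lambda(B^*B)\omega=(B^*B)^\mu w$ for some $w$ with $\|w\|\le c$. Define
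\[
S=C_d\Delta_n^s+D_n/\sqrt a ,
\]
where $C_d=1$ if $s=1$, and $C_d\ge1$ is a constant as in \eqref{eq:extra} if $s=1+\mu$.

Lemma \ref{lem:det} applies on the event $\{S\le c\sqrt a\}$. For $s=1$ take $B=T$ and $z=0$. For $s=1+\mu$ take $B=\Th$ and $z=[\Lambda(T^*T)-\Lambda(\Th^*\Th)]\omega$; here $\|B\|\le M$ because $\Delta_n\le1$ on the event. Outside the event we use \eqref{eq:3R}. Thus, for any $p>0$, almost surely
\begin{equation}\label{eq:point}
\|\ph_{J^*}-\pd\|^2\le2K^2\big(a^{2\mu}+S^2\big)+9R^2\Big(\frac S{c\sqrt a}\Big)^p .
\end{equation}

\emph{Expectation.} Choose $p=4\mu/(2\nu-1)$, which exceeds $2$. Lemma \ref{lem:mom} and \eqref{eq:a} give
\[
\|S\|_2\le\|S\|_p\lesssim\varepsilon_n+a^\mu\lesssim a^\nu .
\]
So the last term of \eqref{eq:point} has expectation $\lesssim a^{(\nu-1/2)p}=a^{2\mu}$, and
\[
\Ex\|\ph_{J^*}-\pd\|^2\lesssim a^{2\mu}+\varepsilon_n^2\lesssim\delta_n^{4\mu/(2\mu+1)}+\varepsilon_n^2 .\qedhere
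\]
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $h(0)=h'(0)=0$, we have $\Th=T(I-\langle\cdot,u\rangle u)$ and
\[
\Fh'[\varphi]=\Th+h'(\langle\varphi,u\rangle)\langle\cdot,u\rangle v_{n^2},\qquad
D_n=t^{4\mu+3},\qquad\Delta_n^2=\|Tu\|^2=t^2+\frac{1-t^2}{n^2}.
\]
In particular $1/n\le\Delta_n\le3/n$. Assumptions \ref{a:dif}--\ref{a:par} hold because $\rho<R$, $T^*Tv_1=v_1$ and $\|\Th\|\le1$. Assumption \ref{a:lip} holds with $L=\sup|h''|=\pi^2$, which does not depend on $\rho$. Each of $D_n$ and $\Delta_n^{1+\mu}$ takes two distinct values with equal probability. The probability in Assumption \ref{a:conc} is therefore $1$ for $\tau\le1$ and $0$ for $\tau>1$, so it is at most $e^{1-\tau}$.

From $\delta_n\lesssim n^{-4\mu-3}$ we obtain $a_0=o(n^{-4})$ in \eqref{eq:a0} and $\delta_n^{4\mu/(2\mu+1)}=o(n^{-8\mu})$. As $8\mu>2+2\mu$, the right-hand side of \eqref{eq:claim} is $\Or(n^{-2-2\mu})$.

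\emph{Part 1.} We claim that $\langle\ph_j,u\rangle=\rho t$ for every iterate. This is true for $j=0$. If it is true for $j$, then $\Th_j=\Th$, because $h'(\rho t)=0$. By \eqref{eq:irgnm}, the difference $\ph_{j+1}-\varphi_0$ then lies in the range of $\Th^*$, which is orthogonal to $u$ since $\Th u=0$. The claim follows, and $\|\ph_j-\pd\|\ge\rho t\ge\rho/n$ for all $j$.

\emph{Part 2.} By the claim and $h(\rho t)=2\rho^2t^2$, the iteration reads
\[
\ph_{j+1}=\varphi_0-g_{\alpha_j}(\Th^*\Th)\Th^*\big(\Th\varphi_0+2\rho^2t^2v_{n^2}+t^{4\mu+3}v_1\big).
\]
The vector $v=v_{n^2}$ is orthogonal to $v_1$ and $u$, and $\Th v=\Th^*v=n^{-2}v$. Hence
\[
|\langle\ph_{j+1},v\rangle|=2\rho^2t^2n^2\big(1-r_{\alpha_j}(n^{-4})\big)\ge\rho^2\qquad\text{whenever }\alpha_j\le n^{-4}.
\]
For large $n$ we have $J_0\ge1$ and $\alpha_{J_0-1}\le a_0/q\le n^{-4}$. So the error is at least $\rho^2$ if $J^*=J_0$, and it equals $\rho\ge\rho^2$ if $J^*=0$. Replacing $\delta_n$ by $\delta_n^2$ only decreases $a_0$, so the same argument applies.
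\end{proof}

\end{document}
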